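# Consistency and Limit Distribution of Maximum Likelihood Estimation for Time-Varying MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the change-conscious maximum likelihood estimate (CCMLE) of Ornik and Topcu converges, and how its error is distributed. The estimate was known to converge if the bounds $\varepsilon_t$ on the change of transition probabilities are eventually zero. We give a much weaker condition, valid under every policy. For a fixed schedule of visits the condition is also necessary: the CCMLE converges almost surely in all admissible environments exactly when any estimator does. For regularly sampled transition probabilities that are bounded away from zero, we then find the limit distribution of the error, for any number of states and even if the environment changes at the maximal permitted rate. Under a constant bound $\varepsilon$, the error divided by $\varepsilon^{1/3}$ converges to a non-Gaussian law with tails $\exp(-\Theta(z^3))$. Under bounds of order $t^{-\alpha}$, the limit changes from this law to the classical Gaussian at $\alpha=3/2$.

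## 1. Introduction

An agent on a long mission has to estimate its dynamics from a single run while those dynamics change. It may know how quickly the environment can change, but it will rarely know a time after which change is impossible. Before planning with an estimate, such an agent needs to know whether the estimate approaches the truth and what error to expect.

Ornik and Topcu (2021) study this setting using time-varying Markov decision processes (TVMDPs). Their *change-conscious maximum likelihood estimate* (CCMLE) maximizes the likelihood over all transition probabilities that move by at most $\varepsilon_t$ at time $t$. Their Theorem 4 proves almost sure convergence if $\varepsilon_t=0$ from some time on, and their Theorem 5 treats transitions that become deterministic. They leave convergence and error bounds for general changing probabilities open.

The closest later work is the following:

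- Puthumanaillam et al. (2024) extend the method to partial observations. Musavi and Ornik (2026) bound the regret of a planner based on the CCMLE, with the estimation error as an input to their bound.
- Mazzetto and Upfal (2023) find the minimax rate for estimating a drifting discrete distribution, which has order $\varepsilon^{1/3}$ for constant drift and a fixed alphabet. Mazzetto (2024) treats unknown drift. Both use sliding windows.
- Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026) prove uniform rates for least squares over real-valued Lipschitz functions by perturbing the fit locally. In our problem the entries of the fit must also sum to one, so they cannot be perturbed separately.
- Su et al. (2025) prove central limit theorems for estimates of time-invariant transition probabilities.

To our knowledge, neither an exact consistency criterion nor a limit distribution under drift was known for the CCMLE. We also know of no pointwise limit distribution for least squares under a Lipschitz constraint alone.

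Our proofs study the cumulative Lagrange multipliers of the likelihood problem. Cumulative optimality conditions are familiar from taut strings (Mammen and van de Geer, 1997). The plan of proving tightness and then identifying the limit through such conditions follows Groeneboom et al. (2001), and cube-root limits are classical in monotone estimation (Prakasa Rao, 1969). The new ingredients are two deterministic estimates, Lemmas 13 and 14. Neither needs a margin between the true and the permitted rate of change.

The paper proceeds as follows:

- Section 2 states the two problems that we consider.
- Section 3 treats consistency.
  - Theorem 3 extends Theorem 4 of Ornik and Topcu to environments that never stop changing.
  - Theorem 4 shows that on fixed schedules no estimator works under a weaker condition.
- Section 4 gives an error bound of optimal order (Theorem 6).
- Section 5 treats the distribution of the error.
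  - Theorem 8 identifies the limit law and shows that old observations can be discarded.
  - Corollary 9 and Proposition 10 describe its main cases.
- Appendix A contains the proofs.

*Notation.* On $\mathbb R^k$, $\|\cdot\|$ is the maximum norm, $e_j$ are the unit vectors, $\mathbf 1$ is the all-ones vector, and $\Delta$ is the probability simplex. Quotients of vectors are entrywise. We write $x(U)=\sum_{j\in U}x(j)$ and $\operatorname{osc}x=\max_jx(j)-\min_jx(j)$, and set
$$H=\{x:\langle x,\mathbf 1\rangle=0\},\qquad B=\{x\in H:\|x\|\le1\},\qquad \sigma(\lambda)=\max_{x\in B}\langle\lambda,x\rangle .$$
Positive constants $C,c$ may change between lines. Unless stated otherwise, they depend only on $k$ and, where present, the lower bound $\gamma$.

## 2. Problem Statement

Consider a TVMDP with states $S=\{1,\dots,k\}$, $k\ge2$, and finitely many actions. Its transition probabilities are unknown but *admissible*: for known numbers $\varepsilon_t\in[0,1]$,
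$$|P(s,a,s',t+1)-P(s,a,s',t)|\le\varepsilon_t. \tag{1}$$
The agent's policy may depend on its whole history. A CCMLE $\tilde P^T$ is any admissible transition function that maximizes the likelihood of the first $T$ transitions.

This optimization separates over state-action pairs, so we fix a pair $(s,a)$. Let $t_1<t_2<\cdots$ be the times at which it is visited. Let $p_i=P(s,a,\cdot,t_i)$, and let $y_i=e_j$ if visit $i$ leads to state $j$. It is convenient to measure time by the permitted change:
$$\tau(t)=\sum_{t'<t}\varepsilon_{t'},\qquad \tau_i=\tau(t_i),\qquad \eta_i=\tau_{i+1}-\tau_i .$$
Values at the visits can be interpolated linearly in $\tau$. After $n$ visits, the values of a CCMLE at the visit times are therefore exactly the solutions of
$$\max_{q_1,\dots,q_n\in\Delta}\ \sum_{i=1}^n\log\langle y_i,q_i\rangle\qquad\text{s.t.}\quad q_i-q_{i+1}\in\eta_iB\quad\text{for all }i<n. \tag{2}$$
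We write $\hat p_n$ for the last term $q_n$ of a solution. Solutions need not be unique, and our results hold for every measurable choice.

**Problem 1 (Consistency).** Determine the bounds and visit patterns for which $\hat p_n-p_n\to0$ almost surely.

**Problem 2 (Error distribution).** Determine the scale and the limit distribution of $\hat p_n-p_n$.

Lower bounds will concern *fixed schedules*. There the times $t_i$ are deterministic, the $y_i$ are independent, and an estimator of $p_n$ is a function of $y_1,\dots,y_n$. Every schedule with $t_1\geq1$ and gaps of at least two occurs in a TVMDP: between visits, use a second action that always leads to $s$.

## 3. Consistency of the Estimate

The relevant quantity is the number of observations that are still accurate to within $h$:
$$N_n(h)=|\{i\le n:\tau_n-\tau_i\le h\}| .$$
This section assumes nothing about $P$ beyond (1). In particular, probabilities may equal zero and need not converge.

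**Theorem 3.** *Let $(b_n)$ be deterministic with $\sum_ne^{-b_n}<\infty$. Under any policy, consider the event that $(s,a)$ is visited infinitely often and $N_n(h)/b_n\to\infty$ for every $h>0$. Almost surely on this event,*
$$\tilde P^T(s,a,\cdot,T-1)-P(s,a,\cdot,T-1)\to0\qquad\text{as }T\to\infty .$$

If $\varepsilon_t$ is eventually zero, then $N_n(h)\ge n-O(1)$. Taking $b_n=2\log n$ recovers Theorem 4 of Ornik and Topcu. The next result shows that on fixed schedules the hypothesis cannot be weakened, even by changing the estimator.

**Theorem 4.** *For any bounds $(\varepsilon_t)$ and any infinite fixed schedule, the following are equivalent:*

1. *For every admissible $P$, the CCMLE satisfies $\hat p_n-p_n\to0$ almost surely.*
2. *Some estimator has this property.*
3. *$\sum_n\exp(-cN_n(h))<\infty$ for all $c,h>0$.*

**Corollary 5.** *(a) The CCMLE is almost surely consistent at all infinitely visited pairs, for every admissible TVMDP and every policy, if and only if $\sum_t\varepsilon_t<\infty$.*

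*(b) For nonincreasing $\varepsilon_t$ and a fixed schedule with bounded gaps, the conditions of Theorem 4 hold if and only if $\varepsilon_t\log t\to0$.*

For example, $\varepsilon_t=1/\log^2(t+3)$ allows the transition probabilities to cross the simplex infinitely often, and the CCMLE still tracks them with vanishing error. The logarithm has the same origin as in the law of Erdős and Rényi (1970) for moving averages.

## 4. Size of the Estimation Error

From now on the transition probabilities are bounded away from zero. Transitions that are known to be impossible can be deleted from (2), in which case $k$ counts the remaining outcomes.

**Theorem 6.** *For every $k$ and $\gamma>0$ there are $C,c>0$ with the following property. Fix a policy, integers $1\le m\le n$, and $u\ge1$. Outside an event of probability at most $Ce^{-u}$, if*
$$\min_jp_i(j)\ge\gamma\quad\text{and}\quad N_i(c)\ge C(u+\log n)\qquad\text{for all }n^{1/3}\le i\le n, \tag{3}$$
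*then*
$$\|\hat p_n-p_n\|\le C\Big(\tau_n-\tau_{n-m+1}+\sqrt{u/m}\Big).$$

The right side is the error bound of a sliding window of length $m$, although the CCMLE uses no window. On a fixed schedule, the best $m$ gives the order
$$\rho=\min_m\max(\tau_n-\tau_{n-m+1},m^{-1/2}).$$

This order is optimal, by a standard testing argument (compare Mazzetto and Upfal, 2023). Add $(\rho-|\tau(t)-\tau_n|)_+(e_1-e_2)/(2k)$ to the uniform distribution. This affects at most $\rho^{-2}$ of the first $n$ observations, each by a Kullback–Leibler divergence of at most $\rho^2/4$. By Pinsker's inequality, every estimator errs by at least $\rho/(4k)$ with probability at least $1/4$ in one of the two environments.

## 5. Limit Distribution

The limit is the solution of a least squares problem in Gaussian noise. Its variable $x$ runs backward from the present.

**Definition 7.** Let $p\in\Delta$ have positive entries and let $\ell\in\{1,\infty\}$. Let $\Gamma:[0,\ell)\to\mathbb R$ be nondecreasing and locally Lipschitz, and let $\beta:[0,\ell)\to H$ be continuous. Write $\langle v,w\rangle_p=\sum_jv(j)w(j)/p(j)$, with norm $|\cdot|_p$. Let $\mathbb W$ be a Brownian motion in $H$ with covariance $\Sigma_p=\operatorname{diag}(p)-pp^\top$, and put $Y(x)=\mathbb W(x)+\int_0^x\beta$. For $0<L<\ell$, let $f_L$ minimize
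$$\frac12\int_0^L|f|_p^2\,dx-\int_0^L\langle f,dY\rangle_p$$
over all Lipschitz $f:[0,L]\to H$ with $f'\in\Gamma'B$ almost everywhere.

The last integral is defined by integration by parts. The objective is strictly convex and coercive in $f(0)$. The Arzelà–Ascoli theorem therefore shows that $f_L$ exists, is unique, and depends continuously on $Y$.

In the next theorem the TVMDP, the bounds, and the policy may depend on $n$. We assume that the $n$th visit occurs almost surely.

**Theorem 8.** *Let $m=m_n\to\infty$ be deterministic integers. Suppose either that $n/m\to\infty$, and put $\ell=\infty$, or that $m=n$ and $\sum_t\varepsilon_t$ is bounded uniformly in $n$, and put $\ell=1$. Assume the following.*

*(i) For some $\gamma>0$, all entries of $p_i$, $n^{1/3}\le i\le n$, are at least $\gamma$. For every $h>0$, $\min_{n^{1/3}\le i\le n}N_i(h)/\log n\to\infty$ in probability.*

*(ii) There are deterministic $p,\Gamma,\beta$ as in Definition 7 such that, in probability and for each $x\in[0,\ell)$,*
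$$p_n\to p,\qquad \sqrt m\,(\tau_n-\tau_{n-\lfloor xm\rfloor})\to\Gamma(x),\qquad \sqrt m\,(p_{n-\lfloor xm\rfloor}-p_n)\to\beta(x).$$

*Then $Z=\lim_{L\uparrow\ell}f_L(0)$ exists in probability, and*
$$\sqrt m\,(\hat p_n-p_n)\Rightarrow Z .$$
*Moreover, if $n'\le n$ is deterministic and $n'/m\to\infty$, the CCMLE computed from the last $n'$ visits differs from $\hat p_n$ by $o_{\mathbb P}(m^{-1/2})$.*

For $v\in B$, let $Z_{p,v}$ denote the limit with $\ell=\infty$, $\Gamma(x)=x$, and $\beta(x)=-vx$.

Put $t_0=0$. We call the visits *regular with frequency* $\phi>0$ if two conditions hold:

- $(t_n-t_{n-r})/r\to1/\phi$ in probability whenever $r=r_n\le n$ tends to infinity.
- For some $K$, with probability tending to one, $t_i-t_{i-r}\le K(r+\log n)$ for all $r\le i\le n$.

Both hold for i.i.d. gaps with an exponential moment, as when a bandit arm is pulled with a fixed probability.

**Corollary 9.** *Let the visits be regular with frequency $\phi$.*

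*(a) Let $\varepsilon_t=\varepsilon$ and $P(s,a,\cdot,t)=F(\varepsilon t)$, where $F$ is $1$-Lipschitz and its entries are bounded away from zero. Let $\varepsilon\to0$ with $n\varepsilon/\phi\to x_0\in(0,\infty)$, and let $F$ be continuously differentiable near $x_0$. Then*
$$(\phi/\varepsilon)^{1/3}(\hat p_n-p_n)\Rightarrow Z_{F(x_0),F'(x_0)} .$$

*(b) In a fixed TVMDP, let $P(s,a,\cdot,t)$ eventually equal a vector $p$ with positive entries, and let $\varepsilon_t\sim c_0t^{-\alpha}$ with $c_0>0$.*

- *If $\alpha>3/2$, then $\sqrt n(\hat p_n-p)\Rightarrow\mathcal N(0,\Sigma_p)$.*
- *If $\alpha=3/2$, then $\sqrt n(\hat p_n-p)\Rightarrow Z$, with $\ell=1$, $\beta=0$, and $\Gamma(x)=2c_0\sqrt\phi\,((1-x)^{-1/2}-1)$.*
- *If $0<\alpha<3/2$, then $(\phi^{1-\alpha}n^\alpha/c_0)^{1/3}(\hat p_n-p)\Rightarrow Z_{p,0}$.*

Part (a) allows $\|F'\|=1$ everywhere. In its setting, Theorem 8 also shows that any memory much longer than $\varepsilon^{-2/3}$ visits is asymptotically equivalent to full memory. Ornik and Topcu suggested a memory of order $1/\varepsilon$ as a heuristic.

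Part (b) quantifies the cost of not knowing when an environment becomes time-invariant. For $\alpha>3/2$ there is no first-order cost. The cube-root limits, on the other hand, are neither degenerate nor Gaussian.

**Proposition 10.** *There are $c,C>0$, depending only on $p$, such that for all $v\in B$ and all sufficiently large $z$,*
$$e^{-Cz^3}\le\mathbb P(\|Z_{p,v}\|>z)\le e^{-cz^3}.$$
*For $k=2$, the law of $(p(1)p(2))^{-1/3}Z_{p,v}$ does not depend on $p$.*

## 6. Conclusions

On every fixed schedule, the CCMLE is strongly consistent whenever strong consistency is possible. With regular visits and probabilities bounded away from zero, its error has optimal order and converges in distribution to a functional of Brownian motion.

Two limitations remain. For adaptive policies, we prove that the condition of Theorem 3 is sufficient, but not that it is necessary. Theorems 6 and 8 need the lower bound $\gamma$, and their constants grow rapidly with $k$ and $1/\gamma$. We make no claim about rates for vanishing probabilities or growing state spaces.

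## Appendix A. Proofs of Theoretical Results

### A.1 Optimality Conditions and Noise

**Lemma 11.** *For every solution of (2) there are $\lambda_0,\dots,\lambda_n\in\mathbb R^k$, with $\lambda_0=0$ and $\lambda_n\in\mathbb R\mathbf 1$, such that $g_i=\lambda_i-\lambda_{i-1}$ satisfies*
$$g_i\ge0,\qquad q_i(j)g_i(j)=y_i(j),\qquad \langle\lambda_i,q_i-q_{i+1}\rangle=\eta_i\sigma(\lambda_i). \tag{4}$$
*The first two relations hold for $1\le i\le n$ and the last for $1\le i<n$.*

**Proof.** The optimal value is finite, so the objective is differentiable at the solution. Its gradient lies in the normal cone of the feasible set. Since the constraints are polyhedral, this cone is the sum of their normal cones. Thus
$$y_i/\langle y_i,q_i\rangle=\nu_i\mathbf 1-\zeta_i+\mu_i-\mu_{i-1},$$
where $\zeta_i\ge0$, $\zeta_i(j)q_i(j)=0$, $\mu_0=\mu_n=0$, and $\mu_i$ is normal to $\eta_iB$ at $q_i-q_{i+1}$. Take $\lambda_i=\mu_i+(\nu_1+\dots+\nu_i)\mathbf 1$. ∎

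A *segment* is a list $(y_i,p_i,q_i,\tau_i)_{i=1}^n$, $(\lambda_i)_{i=0}^n$ in which both $p$ and $q$ satisfy the constraints of (2), and (4) holds. Three operations produce new segments:

- restricting to consecutive indices;
- adding the same multiple of $\mathbf 1$ to all $\lambda_i$;
- reversing the order of the observations, with multipliers $-\lambda_{n-i}$ and times $-\tau_{n+1-i}$.

In a segment we write $W_i=\sum_{l\le i}(y_l-p_l)$. Every segment has the following three properties.

*Leading sets.* Say that a nonempty proper subset $U\subset S$ *leads* at $i$ if $\lambda_i(j)>\lambda_i(j')$ for all $j\in U$ and $j'\notin U$. Then every maximizer $x\in B$ of $\langle\lambda_i,x\rangle$ has $x(U)=\min(|U|,k-|U|)$, the largest possible value. Otherwise some $j\in U$ has $x(j)<1$ and some $j'\notin U$ has $x(j')>-1$, and moving mass from $j'$ to $j$ improves $x$. Hence, if $U$ leads at $i\in[1,n)$ and $\kappa\ge1$,
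$$q_i(U)-q_{i+1}(U)\ge\eta_i,\qquad (p_{i+1}-\kappa q_{i+1})(U)\ge(p_i-\kappa q_i)(U)+(\kappa-1)\eta_i. \tag{5}$$

*Summation.* Since $\langle g_i,q_i\rangle=1$,
$$\langle\lambda_i,q_i\rangle=\langle\lambda_0,q_1\rangle+i-\sum_{l=1}^{i-1}\eta_l\sigma(\lambda_l). \tag{6}$$

*Averaging.* Fix a state $j$ and an interval of indices. Let $\bar y$ and $\bar g$ be the averages of $y_i(j)$ and $g_i(j)$ over it. Since $g_i\ge0$, there is a number $\bar q$ between the extreme values of $q_i(j)$ on the interval such that
$$\bar y=\bar q\,\bar g. \tag{7}$$

Under any policy, the process $W$ formed from all visits is a martingale, because the visit times are stopping times. We keep it constant after the last visit, if there is one. Each coordinate of an increment lies, conditionally, in an interval of length one.

**Lemma 12.** *For deterministic $i_0\ge0$, $m\ge1$, and $\delta>0$, let $\mathcal E(i_0,m,\delta)$ be the event that*
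$$\|W_i-W_{i_0}\|\le\delta m^{1/4}\max(m,|i-i_0|)^{3/4}\qquad\text{for all }i\ge0 .$$
*This event fails with probability at most $Ce^{-\delta^2m/6}$.*

**Proof.** Let $M=2^lm$ and $z=\delta m^{1/4}(M/2)^{3/4}$. By the maximal Azuma–Hoeffding inequality, a coordinate of $W$ oscillates by more than $z$ on a given interval of length at most $M$ with probability at most
$$2e^{-z^2/(2M)}\le2\exp(-\delta^2m2^{l/2}/6).$$
Sum over the coordinates, the two sides of $i_0$, and $l\ge0$. This proves the claim when $\delta^2m\ge1$. Otherwise it is trivial for large $C$. ∎

### A.2 Consistency

**Lemma 13.** *For each $h\in(0,1]$ there is $\delta=\delta(h,k)\in(0,1]$ with the following property. Suppose that $m\ge1/\delta$, $m\le i_0\le n-m$, $\tau_{i_0+m}-\tau_{i_0-m+1}\le\delta$, and $\mathcal E(i_0,m,\delta)$ holds. Then every solution of (2) satisfies $\|q_i-p_i\|\le h$ for $i_0-m<i\le i_0+m$.*

**Proof.** Put $\theta=h/(10k)$ and $I=[1+\theta,1+2\theta]\subset[1,2]$.

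*Step 1: a potential.* Consider any segment with $n\ge m\ge1/\delta$, $\lambda_n\in\mathbb R\mathbf 1$, and $\|W_i\|\le\delta m^{1/4}\max(m,i)^{3/4}$. For $i\ge m$, define
$$U_i^\kappa=\{j:\lambda_i(j)>\kappa i\},\qquad G_i=\frac1\theta\int_I(p_i-\kappa q_i)(U_i^\kappa)\,d\kappa .$$
We claim that, for sufficiently small $\delta$,
$$G_m\le2\theta. \tag{8}$$

The integrand is at most $1$, and it is nonpositive unless $U_i^\kappa$ leads at $i$. So $G_i\le1$, $G_n\le0$, and $U_i^\kappa$ leads for at least a fraction $(G_i)_+$ of the values $\kappa\in I$.

Let $r_i(j)=\lambda_i(j)/i$, and let $\hat r_i(j)$ be its nearest point in $I$. Passing from $G_{i-1}$ to $G_i$, first update $p$ and $q$, and then update the sets. By (5),
$$G_i-G_{i-1}\ge\theta\eta_{i-1}(G_{i-1})_++\frac1\theta\sum_jE_i(j),\qquad E_i(j)=\int_{\hat r_{i-1}(j)}^{\hat r_i(j)}(p_i(j)-\kappa q_i(j))\,d\kappa . \tag{9}$$

*Step 2: the error terms.* Let $L=2/\theta^2$. Let $w^*$ be the first index with $\tau_{w^*}-\tau_m>L$, or $n$ if there is none. Fix $w\in[m,w^*]$ and a state $j$, which we drop from the notation.

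The recursion $r_i=(1-1/i)r_{i-1}+g_i/i$ gives
$$-2/i\le\hat r_i-\hat r_{i-1}\le g_i/i .$$
Since $p_i\le1$ and $q_ig_i\le1$, it follows that $E_i\ge-2/i$.

Let $M=2^lm<w$ and $\omega=(\delta2^{-l/4})^{1/3}$, so that $\omega^2M\ge1$. On the indices in $(M,\min(2M,w)]$, the downward moves of $\hat r$ total at most $2$, so its total variation is at most $5$. Divide these indices into consecutive blocks of length $\lceil\omega^2M\rceil$, the last possibly shorter.

Set aside the last block and all blocks on which $\tau$ varies by more than $\omega$. There are at most $1+L/\omega$ such blocks. Each contributes at least $-4\omega^2$ to $\sum E_i$.

On any other block $(i',i'']$, we have $\|W_{i''}-W_{i'}\|\le4\omega^3M$. With the notation of (7), $|p_i-\bar y|\le5\omega$ and $|q_i-\bar q|\le\omega$. Therefore
$$\sum_{i'<i\le i''}E_i\ge\int_{\hat r_{i'}}^{\hat r_{i''}}\bar q(\bar g-\kappa)\,d\kappa-7\omega\sum_{i'<i\le i''}|\hat r_i-\hat r_{i-1}| .$$
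The integral is nonnegative. Indeed, $r_{i''}$ lies between $r_{i'}$ and $\bar g$. Thus $\hat r_{i''}>\hat r_{i'}$ implies $\bar g\ge\hat r_{i''}$, and $\hat r_{i''}<\hat r_{i'}$ implies $\bar g\le\hat r_{i''}$.

Scale $l$ thus contributes at least $-(4L+39)\omega$. Summing over $l$ gives
$$\sum_{m<i\le w}E_i\ge-18(4L+39)\delta^{1/3}.$$
For small $\delta$, (9) now yields
$$G_w\ge G_m-\theta+\theta\sum_{i=m}^{w-1}\eta_i(G_i)_+\qquad(m\le w\le w^*).$$
If $G_m>2\theta$, then $G_w>\theta$ throughout this range. Hence $w^*<n$ and $G_{w^*}>\theta^2L=2$, which is impossible. This proves (8).

*Step 3: both directions of time.* Return to the setting of the lemma, and let $J=(i_0-m,i_0+m]$. If the conclusion fails at $i\in J$, then $p_i(j_0)-q_i(j_0)\ge h/k=10\theta$ for some $j_0$. Put $v_\kappa=p_i-\kappa q_i$, so that $v_\kappa(j_0)\ge8\theta$ for $\kappa\in I$. Shift the multipliers so that $\lambda_{i_0}(j_0)=0$, and define
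$$U^+=\{j:\lambda_{i_0+m}(j)>\kappa m\},\qquad U^-=\{j:-\lambda_{i_0-m}(j)>\kappa m\}.$$
Apply (8) to the segment after $i_0$ and to the reversed segment up to $i_0$. Since $p$ and $q$ vary by at most $\delta$ on $J$,
$$\frac1\theta\int_I\big(v_\kappa(U^+)+v_\kappa(U^-)\big)\,d\kappa\le4\theta+6k\delta. \tag{10}$$

On $J$, and on each half of $J$, (7) gives $|\bar q(\bar g-\kappa)-v_\kappa(j)|\le4\delta$. Applied to $J$, this shows that $v_\kappa(j)\ge-4\delta$ on $U^+\cap U^-$ and $v_\kappa(j)\le4\delta$ outside $U^+\cup U^-$. Applied to the halves, it shows that $j_0\in U^+\cap U^-$ if $\delta<2\theta$. Consequently,
$$v_\kappa(U^+)+v_\kappa(U^-)=v_\kappa(S)+v_\kappa(U^+\cap U^-)-v_\kappa\big(S\setminus(U^+\cup U^-)\big)\ge-2\theta+8\theta-4k\delta .$$
This contradicts (10) when $\delta<\theta/(5k)$. ∎

**Proof of Theorem 3.** Fix $h\in(0,1]$, take $\delta$ from Lemma 13, and put $m_n=\lceil6b_n/\delta^2\rceil$. Note that $m_n\to\infty$. By Lemma 12 and the Borel–Cantelli lemma, almost surely $\mathcal E(n-m_n,m_n,\delta)$ holds for all large $n$ with $n\ge2m_n$.

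On the event in the theorem, eventually $n\geq N_n(\delta)\ge2m_n$. Lemma 13 then gives $\|\hat p_n-p_n\|\le h$. Let $h$ tend to zero along a sequence.

For $t_n<T\le t_{n+1}$, the error at time $T-1$ exceeds the error at time $t_n$ by at most $2\eta_n$. Finally, $\eta_n\to0$, because eventually $N_{n+1}(h)\ge2$ for each $h$. ∎

**Proof of Theorem 4.** Assume condition 3. Choose increasing $n_r$ with $\sum_{n\ge n_r}\exp(-N_n(1/r)/r)\le2^{-r}$, and put $b_n=N_n(1/r)/r$ for $n_r\le n<n_{r+1}$. Theorem 3 applies and gives condition 1, which implies condition 2.

Now suppose that the series diverges for some $c,h$. Let $\alpha=\min(h/2,1/(2k),1-e^{-c})$. Partition the $\tau$-axis into cells $[l\alpha,(l+1)\alpha)$, and let $n_l$ now denote the first visit in cell $l$, if there is one. If visit $n_l+r$ lies in the same cell, then $N_{n_l+r}(h)\ge N_{n_l}(\alpha)+r$. Hence $\sum_l\exp(-cN_{n_l}(\alpha))=\infty$. Keep only the cells in one residue class modulo $3$ for which this sum still diverges.

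With independent fair bits $\xi_l$, set
$$P(s,a,\cdot,t)=\mathbf 1/k+(e_1-e_2)\sum_l\xi_l\,(\alpha-|\tau(t)-\tau_{n_l}|)_+ .$$
The summands have disjoint supports, so $P$ is admissible.

Condition on the earlier bits and on the observations up to the first visit of the preceding retained cell. The bit $\xi_l$ is still fair. Its two values give product laws for the remaining observations up to $n_l$. These laws differ in at most $N_{n_l}(\alpha)$ factors, each by at most $\alpha$ in total variation. They can therefore be coupled to agree with probability at least $(1-\alpha)^{N_{n_l}(\alpha)}$.

Thus any estimator errs by at least $\alpha/2$ at visit $n_l$ with conditional probability at least $\frac12\exp(-cN_{n_l}(\alpha))$. By Lévy's conditional Borel–Cantelli lemma, it does so infinitely often, almost surely. By Fubini's theorem, the same holds for some fixed sequence of bits. So condition 2 fails. ∎

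**Proof of Corollary 5.** (a) If $\sum\varepsilon_t<\infty$, then $N_n(h)\ge n-O(1)$, and Theorem 3 applies. Otherwise, choose a fixed schedule with all $\eta_i>1$. Then $N_n(1)=1$, and condition 3 of Theorem 4 fails.

(b) Let $K$ bound $t_1$ and the gaps. For large $n$,
$$N_n(h)\ge\min\big(n/3,\ h/(K\varepsilon_{\lfloor n/2\rfloor})\big).$$
If $\varepsilon_t\log t\to0$, Theorem 3 therefore applies with $b_n=2\log n$.

Otherwise, there is $h>0$ with $\varepsilon_T\log T\ge2h$ for infinitely many $T$. Each visit up to such a time $T$ has $N_n(h)\le1+\frac12\log T$. The series with $c=1$ is then at least $\lfloor T/K\rfloor/(e\sqrt T)$, which is unbounded. ∎

### A.3 Error Bound

The next lemma bounds the multipliers by a constant multiple of the noise. Both the tightness of the error and the identification of its limit rest on it.

**Lemma 14.** *Consider a segment in which all $q_i(j)\ge\gamma$. Let $M_i=M_0+\delta i$, with $M_0>0$ and $\delta\ge0$. Suppose that*
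$$\|W_i\|\le M_i\ \text{ for all }i,\qquad \min_j\lambda_0(j)=0,\qquad\operatorname{osc}\lambda_0\le M_0,\qquad\operatorname{osc}\lambda_n\le M_n .$$
*Then, for $1\le i\le n$,*
$$\max_j\lambda_i(j)\le i+CM_i,\qquad \operatorname{osc}\lambda_i\le CM_i\,e^{C(\tau_i-\tau_1)} .$$

**Proof.** Let $\lambda_i^{(r)}$ be the $r$th largest entry of $\lambda_i$, and put
$$a_r=\max_{0\le i\le n}\frac{\lambda_i^{(r)}-i}{M_i},\qquad d_r=a_1-a_r .$$
The index $i=0$ gives $a_k\ge0$, and (6) gives $a_k\le1$. We will show that
$$d_{r+1}\le C(d_r+1)\qquad(1\le r<k). \tag{11}$$
Since $d_1=0$, this yields $a_1\le C$, which is the first claim.

*An interval on which one set leads.* Write $d=d_{r+1}$. We may assume that $d>d_r+1$. Put
$$z_i(j)=i+a_1M_i-\lambda_i(j)\ge0 .$$
Choose $i^*$ and a set $U$ of $r$ states with $z_{i^*}(j)\le d_rM_{i^*}$ on $U$. Call $i$ *inner* if $\max_{j\in U}z_i(j)<(d-1)M_i$. In particular, $i^*$ is inner.

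At every index, at most $r$ entries of $z_i$ are below $dM_i$. Hence, at an inner index, $U$ leads and $\operatorname{osc}\lambda_i>M_i$. So $0$ and $n$ are not inner. Let $i_1<i^*<i_2$ be the nearest indices that are not inner. By (5), $\tau_{i_2}-\tau_{i_1+1}\le1$, and $(\kappa q_i-p_i)(U)$ is nonincreasing on $(i_1,i_2]$ for each $\kappa\ge1$.

*A recursion on this interval.* Let $Q_i=\sum_{j\in U}q_i(j)z_i(j)$ for $i_1<i\le i_2$. Define $Q_{i_1}$ in the same way, but with weights $q_{i_1+1}$. Then
$$Q_{i^*}\le d_rM_{i^*},\qquad Q_{i_1}\ge\gamma(d-1)M_{i_1},\qquad Q_{i_2}\ge\gamma(d-1)M_{i_2}. \tag{12}$$
As $z\ge0$ and $q\ge\gamma$, we can write $\sum_{j\in U}q_i(j)z_{i-1}(j)=\mu_iQ_{i-1}$, where $\mu_{i_1+1}=1$ and otherwise $|\log\mu_i|\le\eta_{i-1}/\gamma$. By (4),
$$Q_i=\mu_iQ_{i-1}+\chi_i-(y_i-p_i)(U),\qquad \chi_i=(1+a_1\delta)q_i(U)-p_i(U).$$
Let $K=e^{1/\gamma}$ and $i_1\le i'<i''\le i_2$. The products $w_i=\prod_{i<l\le i''}\mu_l$ lie in $[1/K,K]$ and have total variation at most $K/\gamma$. Iterating the recursion and summing the noise by parts gives
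$$\Big|Q_{i''}-w_{i'}Q_{i'}-\sum_{i'<i\le i''}w_i\chi_i\Big|\le CM_{i''}. \tag{13}$$

*Two cases.* Put $\theta=\gamma/(2K)$ and $\kappa=1+(a_1-\theta d)\delta$. Since $d\le a_1$, we have $\kappa\ge1$. Also,
$$\chi_i=(\kappa q_i-p_i)(U)+\theta d\delta\,q_i(U).$$

If $(\kappa q_{i^*}-p_{i^*})(U)\le0$, then $\chi_i\le\theta d\delta$ on $(i^*,i_2]$. By (12) and (13),
$$\gamma(d-1)M_{i_2}\le(Kd_r+\gamma d/2+C)M_{i_2}.$$
Otherwise, $\chi_i\ge\gamma\theta d\delta$ on $(i_1,i^*]$, and
$$d_rM_{i^*}\ge\frac\gamma K\Big((d-1)M_{i_1}+\theta d(M_{i^*}-M_{i_1})\Big)-CM_{i^*}\ge\Big(\frac{\gamma\theta}K(d-1)-C\Big)M_{i^*}.$$
Each case gives (11).

*The oscillation.* Use the first claim, (6), and $\sigma(\lambda)\le k\operatorname{osc}\lambda$ to obtain
$$\gamma\operatorname{osc}\lambda_i\le\max_j\lambda_i(j)-\langle\lambda_i,q_i\rangle\le CM_i+k\sum_{l=1}^{i-1}\eta_l\operatorname{osc}\lambda_l .$$
The discrete Gronwall inequality gives the second claim. ∎

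**Proof of Theorem 6.** Let $n_0=\lceil n^{1/3}\rceil$. If $C$ is large, (3) forces $n$ to be large enough that $n_0\le\min(\sqrt n,n/2)$.

Take $c=\delta(\gamma/2,k)$ from Lemma 13 and $m'=\lceil6(u+\log n)/c^2\rceil$. By Lemma 12, outside an event of probability at most $Ce^{-u}$, the events $\mathcal E(i-m',m',c)$ for $2m'\le i\le n$ and $\mathcal E(n,m,\sqrt{6u/m})$ all hold. Assume that they hold, together with (3).

Lemma 13 gives $q_i(j)\ge\gamma/2$ for $n_0\le i\le n$. Since $\lambda_{n_0}\ge0$, (6) then gives
$$\operatorname{osc}\lambda_{n_0}\le2n_0/\gamma. \tag{14}$$

Consider the reversed segment of visits $n,\dots,n_0+1$, with multipliers $\lambda_n-\lambda_{n-i}$, and set $M_i=(3/\gamma)\sqrt{u/m}\,(m+i)$. This sequence dominates the noise, and $M_{n-n_0}\ge(6/\gamma)\sqrt{n-n_0}\ge2n_0/\gamma$. Lemma 14 applies, with $\gamma/2$ in place of $\gamma$. For $1\le i\le\min(m,n-n_0)$ it gives
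$$\lambda_n(j)-\lambda_{n-i}(j)\le i+C\sqrt{um},\qquad \operatorname{osc}\lambda_{n-i}\le C\sqrt{um}\,e^{C(\tau_n-\tau_{n-i+1})}. \tag{15}$$

Apply (7) to the last $\min(m,n-n_0)\ge m/2$ visits. By (15), $\bar g\le1+C\sqrt{u/m}$. With $D=\tau_n-\tau_{n-m+1}$, we obtain
$$p_n(j)-D-C\sqrt{u/m}\le\bar y=\bar q\,\bar g\le q_n(j)+D+C\sqrt{u/m}.$$
This bounds every entry of $p_n-q_n$ from above. The entries sum to zero, so the theorem follows. ∎

### A.4 Limit Distribution

**Proof of Theorem 8.** For $x\in[0,\ell)$ and $i=\lfloor xm\rfloor$, define
$$f^n(x)=\sqrt m\,(q_{n-i}-p_n),\qquad \Gamma^n(x)=\sqrt m\,(\tau_n-\tau_{n-i}),$$
$$Y^n(x)=\frac1{\sqrt m}\sum_{l=n-i+1}^n(y_l-p_n),\qquad \Lambda^n(x)=\frac{\lambda_n-\lambda_{n-i}-i\mathbf 1}{\sqrt m}.$$
All convergence of functions below is uniform on compact subsets of $[0,\ell)$.

*Step 1: tightness.* The functions $\Gamma^n$ are monotone and $\Gamma$ is continuous, so $\Gamma^n\to\Gamma$ in probability. The increments of $\Gamma^n$ dominate those of $f^n$ and those of $\sqrt m(p_{n-i}-p_n)$. The latter functions therefore converge to $\beta$.

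The martingale $W$ has bounded increments. On the relevant indices, their conditional covariances converge uniformly in probability to $\Sigma_p$. Apply the martingale functional central limit theorem to the last $\lfloor Lm\rfloor$ visits, for each $L<\ell$, and reverse time. This gives $Y^n\Rightarrow Y$.

Theorem 6, with window $\lfloor m/2\rfloor$, shows that $f^n(0)$ is tight. Hence every subsequence has a further subsequence along which $(Y^n,f^n)\Rightarrow(Y,f)$, where $f$ is locally Lipschitz and $f'\in\Gamma'B$.

*Step 2: optimality conditions in the limit.* Put
$$R^n(x)=\frac1{\sqrt m}\sum_{l=n-i+1}^n(y_l-q_l)=Y^n(x)-\int_0^{i/m}f^n,\qquad R(x)=Y(x)-\int_0^xf .$$
On each compact range of $x$, with probability tending to one, (4) gives $g_l-\mathbf 1=(y_l-q_l)/q_l$. The supremum and the total variation of $\mathbf 1/q_l-\mathbf 1/p$ on that range tend to zero in probability. Summation by parts therefore yields $\Lambda^n-R^n/p\to0$ in probability, and so $\Lambda^n\Rightarrow R/p$ jointly with $(Y^n,f^n)$.

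Modulo $\mathbf 1$, $\Lambda^n(i/m)$ equals $-\lambda_{n-i}/\sqrt m$. The last relation in (4) thus gives
$$-\int_{(0,L]}\langle\Lambda^n,df^n\rangle=\int_{(0,L]}\sigma(\Lambda^n)\,d\Gamma^n .$$
Pass to a Skorokhod representation. The integrands converge uniformly to continuous functions, and the integrators converge uniformly with bounded total variation. The identity therefore passes to the limit. Since $f'\in\Gamma'B$, we have $-\langle R,f'\rangle_p\le\Gamma'\sigma(R/p)$, and equality of the integrals forces
$$\langle R,f'\rangle_p=\min_{v\in\Gamma'B}\langle R,v\rangle_p\qquad\text{almost everywhere}. \tag{16}$$

*Step 3: the far boundary.* We claim that
$$|R(L)|_p/L\to0\quad\text{in probability as }L\uparrow\ell. \tag{17}$$
Since $R(L)\in H$, we have $|R(L)|_p\le\operatorname{osc}(R(L)/p)$.

If $\ell=\infty$, use (15) with both the window and $i$ equal to $\lfloor Lm\rfloor$. The exponential factor tends to one in probability. Hence
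$$\mathbb P\big(|R(L)|_p>C\sqrt{uL}\big)\le Ce^{-u}\qquad(u\ge1),$$
which gives (17).

If $\ell=1$, apply Lemma 14 forward to the visits $n_0+1,\dots,n$, shifting the multipliers so that $\min_j\lambda_{n_0}(j)=0$. Take $r=n-\lfloor Ln\rfloor-n_0$ and $M_i=\sqrt{6u/r}\,(r+i)$. The lower bound on $q$ and the bound (14) hold as in the proof of Theorem 6. The noise condition holds on $\mathcal E(n_0,r,\sqrt{6u/r})$. Also $M_0\ge2n_0/\gamma$ for large $n$, and $\operatorname{osc}\lambda_n=0$. Evaluating the oscillation bound at $i=r$ gives
$$\mathbb P\big(|R(L)|_p>C\sqrt{u(1-L)}\big)\le Ce^{-u},$$
where $C$ now also depends on the bound for $\sum_t\varepsilon_t$. Again (17) follows.

*Step 4: identification.* Construct $f_L$ from the same $Y$, and put $R_L(x)=Y(x)-\int_0^xf_L$. Varying $f_L$ by constants gives $R_L(L)=0$. Varying it toward any feasible $\tilde f$ and integrating by parts then gives
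$$\int_0^L\langle R_L,\tilde f'-f_L'\rangle_p\,dx\ge0 .$$
So $(R_L,f_L)$ also satisfies (16).

Let $D=R_L-R$, so that $D(0)=0$ and $D'=f-f_L$. Adding the two optimality conditions gives $\langle D,D''\rangle_p\ge0$ almost everywhere. By the Cauchy–Schwarz inequality, $(|D|_p^2+\epsilon)^{1/2}$ then has a nonnegative second derivative for every $\epsilon>0$. Hence $|D|_p$ is convex. Its right derivative at zero is $|D'(0)|_p$, and therefore
$$|f(0)-f_L(0)|_p\le|D(L)|_p/L=|R(L)|_p/L .$$
By (17), $f_L(0)\to f(0)$ in probability. Thus $Z$ exists as a measurable function of $Y$, and every subsequential limit has $f(0)=Z$. Since $f^n(0)=\sqrt m(\hat p_n-p_n)$, the convergence follows.

*Step 5: forgetting.* The last $n'$ visits satisfy (i) and (ii) with $n'$ in place of $n$. Indeed, their counts are $\min(i,N_{n-n'+i}(h))$, and $i\ge(n')^{1/3}$ implies $n-n'+i\ge n^{1/3}$. Their noise is again a martingale, and they give the same $Y^n$ on compact sets. In any joint subsequential limit, the two rescaled errors thus equal the same function $Z$ of $Y$. Their difference tends to zero in probability. ∎

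**Proof of Corollary 9.** Let $r=\lceil\log^2n\rceil$. In each case, the second regularity condition gives $\max_{n^{1/3}\le i\le n}(\tau_i-\tau_{i-r})\to0$ in probability. Together with the assumed positivity, this proves (i) for large $n$.

For (a), take $m=\lceil(\phi/\varepsilon)^{2/3}\rceil$. The first regularity condition gives $\varepsilon t_n\to x_0$ and $\sqrt m\,\varepsilon(t_n-t_{n-\lfloor xm\rfloor})\to x$. Hence $\Gamma(x)=x$ and $\beta(x)=-F'(x_0)x$.

For (b), $\beta=0$. If $\alpha<3/2$, the same calculation applies with $c_0(n/\phi)^{-\alpha}$ in place of $\varepsilon$, and $m=o(n)$.

If $\alpha\ge3/2$, take $m=n$. Then $t_{n-\lfloor xn\rfloor}/n\to(1-x)/\phi$. Summing $\varepsilon_t$ gives the stated $\Gamma$ for $\alpha=3/2$, and $\Gamma=0$ for $\alpha>3/2$. In the last case $f_L=\mathbb W(L)/L$, so $Z=\mathbb W(1)$. ∎

**Proof of Proposition 10.** Let $\beta$ be any Lipschitz function with $\beta(0)=0$ and $\beta'\in B$. Take
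$$m=\lceil n^{4/5}\rceil,\qquad t_i=2i,\qquad \varepsilon_t=m^{-3/2}/2,\qquad p_{n-i}=p+m^{-1/2}\beta(i/m).$$
Since $\tau_n\to0$, these instances satisfy Theorem 8 with $\Gamma(x)=x$ and $\gamma=\min_jp(j)/2$. Theorem 6, with window $\lceil u^{1/3}m\rceil$, gives
$$\mathbb P(\|Z\|>Cu^{1/3})\le Ce^{-u}\qquad(u\ge1),$$
uniformly in $\beta$. This proves the upper bound. It also provides $z_0$ with $\mathbb P(\|Z\|<z_0)\ge1/2$ for all such $\beta$.

For the lower bound, choose $v'\in B$ with $\|v'-v\|\ge1$. One of $\pm(e_1-e_2)$ will do. Put $K=z+z_0$ and
$$\tilde\beta(x)=-vx+(K-x)_+(v'-v).$$
Let $\mathbb P$ and $\tilde{\mathbb P}$ be the laws of $Y$ with drifts $-vx$ and $\tilde\beta$. By the Cameron–Martin theorem they are equivalent, so $f_L(0)$ has the same limit $Z$ under both. Moreover,
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=K^3|v'-v|_p^2/6 .$$

Adding a constant to the drift adds that constant to $f_L$. Since $\tilde\beta'\in B$ and $\|\tilde\beta(0)\|\ge K$, we get $\tilde{\mathbb P}(\|Z\|>z)\ge1/2$. For any event $E$, the data processing inequality gives
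$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\ge\tilde{\mathbb P}(E)\log(1/\mathbb P(E))-\log2 .$$
Hence $\mathbb P(\|Z\|>z)\ge\frac14\exp(-K^3|v'-v|_p^2/3)$.

For $k=2$, the first coordinate of $f_L$ solves the scalar problem with drift $-v(1)x$ and noise variance $p(1)p(2)$. Put $b=(p(1)p(2))^{1/3}$. By Brownian scaling, the substitution $f(x)=b\tilde f(x/b)$ gives the same problem with unit variance on $[0,L/b]$. Let $L\to\infty$. ∎
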